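# Dimension-Free Self-Concordant Barriers for Stochastic Linear Optimization in a Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract** Barrier parameters for two-stage stochastic linear programs grow either with the number of scenarios or with the dimension. We ask when the epigraph of the expected recourse function has a self-concordant barrier whose parameter depends on neither. We assume complete fixed recourse and an independent right-hand side with a smooth positive density, and we work over a sufficiently large ball. Suppose the technology consists of riskless columns and $n\le\infty$ independent copies of a centered column $\xi$ with finite nonzero variance. We prove that the optimal parameter is
$$1+\sup_{R\ge1}\ \min\{n,R^2\}\,R^6\,\mathbb P(|\xi|>R)^3$$
up to factors independent of $n$. In infinite dimension, a barrier therefore exists if and only if $\mathbb P(|\xi|>R)=O(R^{-8/3})$. For one-dimensional recourse with $K$ sampled Gaussian technology rows, we prove that the optimal parameter has order $1+\min\{K,n^{7/2}K^{-5/2}\}$ with any prescribed probability below one. It rises until $K\approx n$ and falls back to a constant at $K\approx n^{7/5}$.

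**Keywords** Stochastic programming · Hilbert space · Interior-point methods · Self-concordant barriers · Heavy tails

**Mathematics Subject Classification** 90C15 · 90C48 · 90C51 · 60E15

## 1 Introduction

The iteration bound of a path-following method is governed by the parameter of a self-concordant barrier [1]. Renegar [2] showed that this theory holds in Hilbert spaces once a barrier is given. In $\mathbb R^N$, every proper convex domain has a barrier with parameter $N$ [3]. In infinite dimension, a barrier need not exist.

For two-stage stochastic linear programs, Zhao [4] obtained a decomposition method governed by $m_1+Km_2$, where $K$ is the number of scenarios and $m_1,m_2$ count the inequalities in the two stages. Chen and Mehrotra [5] obtained a similar additive dependence for convex programs. Alzalg [6] posed the linear problem in a Hilbert space and emphasized that the bound $m_1+Km_2$ does not involve the space. Mehrotra and Özevin [7] removed $K$ from an iteration bound under a probabilistic assumption on their weighted barrier. In statistics, self-concordance of smooth losses has been used for local analysis of estimators [8]. These works analyze particular functions and do not determine the best barrier for an expected cost.

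The bound of [6] is lost when the distribution is continuous, and that of [3] is lost when the dimension is infinite. This suggests a question: *when does a stochastic linear program with infinitely many scenarios and infinitely many variables have a self-concordant barrier?*

We answer it for complete fixed recourse, a smooth right-hand side, and independent identically distributed technology columns of finite variance. Theorem 6.1 determines the optimal parameter over a large ball, in every dimension, up to constant factors. For tails of order $R^{-p}$, the parameter is bounded when $p\ge8/3$ and has order $n^{4-3p/2}$ when $2<p<8/3$. The threshold is the same for every such recourse problem. It lies strictly below the third moment that the definition of self-concordance would suggest.

Theorem 6.2 treats one-dimensional recourse with $K$ sampled Gaussian technology rows, the right-hand side still being integrated exactly. There, linear growth in $K$ is the true order only up to $K\approx n$. Beyond that point, more scenarios permit better barriers. A consequence is that the threshold $8/3$ fails for dependent columns.

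The proofs translate barriers into uniform approximations with controlled third derivatives, and back. That such approximations can fail to exist in Hilbert space was discovered by Wells [9] and by Nemirovskii and Semenov [10]. We detect the failure by Lindeberg's replacement method [11]. The closest lower bounds for barriers that we know concern $\ell_p$ balls and cones: Bubeck, Cohen, Lee and Li [12] used random walks, and Pirau and Hildebrand [13] used partial minimization. We know of no earlier determination of the optimal parameter for the recourse functions considered here.

Section 2 fixes notation and Section 3 states the problem. Section 4 estimates Fréchet derivatives. Section 5 relates barriers to approximations and prepares two comparisons. Section 6 contains the main theorems, and Section 7 concludes.

## 2 Preliminaries

We write $\mathcal D^jf$ for the $j$th Fréchet derivative and $\|\mathcal D^jf\|$ for its norm as a multilinear form. On a Hilbert space this norm can be computed on the diagonal. The Euclidean norm of $\mathbb R^m$ is $|\cdot|$.

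A *$\nu$-barrier* for an open convex set $D$ is a convex $C^3$ function $F$ on $D$ that tends to $+\infty$ at every boundary point and satisfies
$$|\mathcal D^3F(v,v,v)|\le2\,\mathcal D^2F(v,v)^{3/2},\qquad (\mathcal DF\,v)^2\le\nu\,\mathcal D^2F(v,v).$$
We use the following facts from [1, Chapter 2].

- Parameters add under sums and do not increase under affine substitutions.
- Balls and half-spaces have $1$-barriers, and $\nu\ge1$ for any set other than the whole space.
- $\mathcal DF(y)(y'-y)\le\nu$ for $y,y'\in D$.
- On a bounded finite-dimensional domain, $\mathcal D^2F$ is positive definite.

For a convex function $f$, let $\nu(f,B)\in[1,\infty]$ be the infimum of the parameters of barriers for
$$\{(x,\tau):\ \|x\|<B,\ \tau>f(x)\}.$$
Adding a continuous affine function to $f$ does not change $\nu(f,B)$. Restricting $f$ to a smaller ball in an affine subspace increases it by at most one.

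Taylor's formula shows that if $|u|\le\delta$ and $\|\mathcal D^2u\|\le L$ within distance $s$ of $x$, then
$$\|\mathcal Du(x)\|\le 2\delta/s+Ls/2.\tag{1}$$
We also use Rosenthal's inequality [14]: for independent centered $V_i\in\mathbb R^m$ and $p\ge2$,
$$\mathbb E\Big|\sum V_i\Big|^p\le C_{p,m}\Big[\Big(\sum\mathbb E|V_i|^2\Big)^{p/2}+\sum\mathbb E|V_i|^p\Big].$$

## 3 Problem Formulation and Assumptions

### 3.1 Problem Formulation

Consider the problem of [6] with fixed recourse:
$$\min\ \langle \mathbf c,x\rangle+\mathbb E\,\varrho(x,\omega)\quad\text{s.t.}\quad \mathcal Ax\le \mathbf b,\ \ x\in\mathcal G,\tag{2}$$
$$\varrho(x,\omega)=\min\{\langle \mathbf d,y\rangle:\ \mathcal Wy\le h(\omega)-\mathcal T(\omega)x,\ y\in\mathcal G'\}.$$
Here $\mathcal G,\mathcal G'$ are closed subspaces of Hilbert spaces, and the two stages have $m_1$ and $m_2$ inequalities. Duality gives
$$\varrho=\max_{z\in Z}z^{\mathsf T}(\mathcal Tx-h),\qquad Z=\{z\ge0:\ \mathbf d+\mathcal W^\dagger z\perp\mathcal G'\}.$$
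We assume *complete recourse*, meaning that the second-stage value is finite for every right-hand side. Then $Z$ is a nonempty polytope. We exclude the affine case, in which $Z$ is a point.

Translating $Z$ changes $\mathbb E\varrho$ by an affine function. After translating $Z$ and projecting $\mathcal T$ and $h$ onto its span, we may suppose that $Z\subset\mathbb R^m$, $m\ge1$, and $0\in\operatorname{int}Z$. Let $\sigma$ be the support function of $Z$. The assumptions below refer to the projected data.

**Assumption 3.1** *The vector $h$ is integrable and independent of $\mathcal T$. It has a positive $C^3$ density $\rho$ whose derivatives of order at most three are integrable.*

The expected recourse function is then
$$Q(x)=\mathbb E\,\psi(\mathcal Tx),\qquad \psi(u):=\mathbb E\,\sigma(u-h).$$

**Assumption 3.2** *The first-stage space is $\mathcal H_n=\mathbb R^m\oplus\ell_2^n$ with $1\le n\le\infty$, and*
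$$\mathcal Tx=x_0+\sum_{i=1}^nx_i\xi_i,$$
*where the $\xi_i$ are independent copies of $\xi\in\mathbb R^m$, with $\mathbb E\xi=0$ and $0<\mathbb E|\xi|^2<\infty$.*

For $n=\infty$ the series converges in $L^2$, and $\|x\|^2$ is equivalent to $\mathbb E|\mathcal Tx|^2$. To obtain technology rows lying in $\mathcal H_\infty$, as in [6], use columns $\lambda_i\xi_i$ with $\lambda_i>0$ and $\sum\lambda_i^2<\infty$. Theorem 6.1 then holds with the ball taken in the norm $\|(x_0,\lambda_1x_1,\lambda_2x_2,\dots)\|$. Indeed, barriers pull back, and our lower bounds use only finite-dimensional sections.

Constants $c,C>0$ may depend on $Z,\rho,B$, the law of $\xi$, and a failure probability $\alpha$ where one appears. They never depend on $n$ or $K$. We write $\asymp$ for equality up to such constants.

### 3.2 An Example Model

A producer orders a quantity $x_0$ from a reliable source and takes positions $x_i$ in sources with random deviations $\xi_i$. The excess of supply over the demand $h$ is penalized, so $\varrho=(\mathcal Tx-h)_+$ and $m=1$. Gaussian and logistic demands satisfy Assumption 3.1. For logistic demand, $\psi(u)=\ln(1+e^u)$ up to a linear term.

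When $m=1$ and $\xi$ is standard normal, we also consider the *sampled model*
$$Q_K(x)=\frac1K\sum_{k=1}^K\psi(\mathcal T_kx),\qquad \mathcal T_kx=x_0+\langle t_k,(x_1,\dots,x_n)\rangle,\tag{3}$$
with independent $t_k\sim N(0,I_n)$ and $n<\infty$. For logistic demand, this is the empirical risk of logistic regression with Gaussian design, up to a linear term.

## 4 Fréchet Derivatives of the Recourse Function and Its Approximations

Put $\psi_s(u):=\mathbb E\,\psi(u+sG)$, where $G$ is standard normal in $\mathbb R^m$. The strict curvature in the next lemma is of the kind studied by Schultz [15].

**Lemma 4.1** *Let Assumption 3.1 hold.*

*(i) The function $\psi$ is convex and $C^4$, with bounded derivatives of orders one to four. Also $|\psi_s-\psi|\le Cs$ and $\|\mathcal D^3\psi_s\|\le C\min\{1,s^{-2}\}$.*

*(ii) If random vectors $S,V$ satisfy $\mathbb E|S|\le C$, $\mathbb E|V|^2\le C$ and $\mathbb E|V|\ge c$, then $\mathbb E\,\mathcal D^2\psi(S)(V,V)\ge c'$, where $c'>0$ depends only on $c,C,\psi$.*

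*Proof* We have $\nabla\psi=\nabla\sigma*\rho$ with $\nabla\sigma$ bounded. Moving derivatives onto $\rho$, or two derivatives onto the Gaussian density, gives (i).

For $v\ne0$, the distribution $\partial_v^2\sigma$ is a nonnegative measure. It is nonzero because $\sigma$ is affine on no line. Since $\rho>0$, the Hessian of $\psi$ is positive definite, uniformly on bounded sets. The Markov and Cauchy–Schwarz inequalities give $\mathbb E|V|1_{|S|\le L}\ge c-C/\sqrt L$. Taking $L$ large proves (ii). □

Under Assumption 3.2, define
$$q(R):=\mathbb P(|\xi|>R),\qquad \Theta_n:=1+\sup_{R\ge1}\min\{n,R^2\}R^6q(R)^3.$$
By Chebyshev's inequality, $\Theta_n$ is finite for finite $n$. When it is finite, put
$$\theta(R):=\Theta_n^{1/3}\min\{R,\sqrt n\}^{-2/3}.$$
Then $q(R)\le\theta(R)/R^2$ for all $R>0$. The function $\theta$ is nonincreasing and $R^{2/3}\theta(R)$ is nondecreasing. Integrating the tail gives
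$$\mathbb E|\xi|^31_{|\xi|\le R}\le9R\theta(R),\qquad \mathbb E|\xi|1_{|\xi|>R}\le\frac{2\theta(R)}R,\qquad \mathbb E|\xi|^21_{R<|\xi|\le\sqrt n}\le4\theta(R).\tag{4}$$

Let $\bar\xi_R:=\mathbb E\,\xi1_{|\xi|>R}$, and let $\xi^R:=\xi1_{|\xi|\le R}+\bar\xi_R$ be the centered truncation. Define $\mathcal T^R$ and $Q^R$ using the columns $\xi_i^R$. Since $\mathcal T^R$ is bounded into $L^4$, the function $Q^R$ is $C^3$. Rosenthal's inequality and (4) give, for every $R>0$,
$$\sup_{\|v\|\le1}\mathbb E|\mathcal T^Rv|^3+\sup_x\|\mathcal D^3Q^R(x)\|\le C(1+R\theta(R)).\tag{5}$$

**Lemma 4.2** *Let Assumptions 3.1 and 3.2 hold, with $\Theta_n<\infty$. For each $\delta\in(0,1]$ there is a $C^3$ function $f_\delta$ such that, on $\|x\|\le B+1$,*
$$|Q-f_\delta|\le\delta,\qquad cI\preceq\mathcal D^2f_\delta\preceq CI,\qquad \|\mathcal D^3f_\delta\|\le C(\Theta_n/\delta)^{1/2}.$$

*Proof* Fix $R_0\ge1$ such that $\mathbb E|\xi^R|\ge\frac12\mathbb E|\xi|$ for $R\ge R_0$. For each $R\ge R_0$ we construct an approximant with error at most $C_1\theta(R)\min\{1,n/R^2\}$ and third derivative at most $CR\theta(R)$. Note that $R\theta(R)\ge1$.

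*Case $R\le\sqrt n$.* Take $Q^R$, whose third derivative is bounded by (5). By continuity it suffices to estimate the error at finitely supported $x$. Replace the columns one at a time. Let $U$ be the sum of the other terms when column $i$ is replaced, and put
$$\phi(\zeta):=\mathbb E\big[\psi(U+x_i\zeta)-\psi(U)-x_i\mathcal D\psi(U)\zeta\big].$$
Then $|\phi(\zeta)|\le C\min\{|x_i\zeta|^2,|x_i\zeta|\}$ and $|\nabla\phi(\zeta)|\le Cx_i^2|\zeta|$. Both columns are centered, so the replacement changes the value by
$$|\mathbb E\phi(\xi)-\mathbb E\phi(\xi^R)|\le\mathbb E|\phi(\xi)|1_{|\xi|>R}+Cx_i^2|\bar\xi_R|\le C\theta(R)\big(x_i^2+|x_i|/\sqrt n\big).$$
Here we split the expectation at $|\xi|=\sqrt n$ and used (4). Summing over $i$ gives an error of at most $C\theta(R)$.

*Case $R>\sqrt n$.* We smooth the right-hand side whenever a large column occurs. Put $\varsigma:=R^{-1}\sum_i|\xi_i|1_{|\xi_i|>R}$ and take $x\mapsto\mathbb E\,\psi_\varsigma(\mathcal Tx)$. The error is at most $C\,\mathbb E\varsigma\le Cn\theta(R)/R^2$.

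For a unit vector $v$, write $\mathcal Tv=V+V'$ with
$$V=\mathcal T^Rv-\bar\xi_R\sum_{i\ge1}v_i,\qquad V'=\sum_{i\ge1}v_i\xi_i1_{|\xi_i|>R}.$$
Since $\sqrt n|\bar\xi_R|\le\mathbb E|\xi|^2$, estimate (5) gives $\mathbb E|V|^3\le CR\theta(R)$. Hölder's inequality gives
$$|V'|^3\le R^2\varsigma^2\sum_{i\ge1}|v_i|^3|\xi_i|1_{|\xi_i|>R}.$$
Hence $\mathbb E\min\{1,\varsigma^{-2}\}|V'|^3\le2R\theta(R)$. Lemma 4.1(i) now gives the third-derivative bound and justifies differentiation under the expectation.

*Hessians.* In both cases the upper bound follows from second moments. Symmetrization and the Khintchine and Jensen inequalities give
$$\mathbb E\Big|\sum v_i\xi_i\Big|\ge c\,\mathbb E\Big(\sum v_i^2|\xi_i|^2\Big)^{1/2}\ge c\,\mathbb E|\xi|\Big(\sum v_i^2\Big)^{1/2},$$
and likewise for $\xi^R$. Also $\mathbb E|\mathcal Tv|,\mathbb E|\mathcal T^Rv|\ge|v_0|$. So both expectations are at least $c\|v\|$. In the second case $\mathbb E\varsigma\le\mathbb E|\xi|^2$. Lemma 4.1(ii) therefore gives the lower bound.

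*Choice of $R$.* The error bound is continuous in $R$ and tends to zero. Enlarge $C_1$ so that it is at least one at $R_0$, and choose $R$ where it equals $\delta$. Then $\delta\,(R\theta(R))^2=C_1\Theta_n$. □

**Lemma 4.3** *In model (3), fix $\alpha\in(0,1)$. There is $C_0$ such that, if $K\ge C_0n$, then with probability at least $1-\alpha$ the following hold on $\|x\|\le B+1$:*
$$|Q_K-Q|+\|\mathcal D(Q_K-Q)\|\le C\sqrt{n/K},\qquad cI\preceq\mathcal D^2Q_K\preceq CI,\qquad \|\mathcal D^3Q_K\|\le C(1+n^{3/2}/K).$$

*Proof* Consider $\psi'(\mathcal T_kx)\mathcal T_kv$ for $\|x\|\le B+1$ and $\|v\|\le1$. Its increments have subexponential norm at most $C(\|x-x'\|+\|v-v'\|)$. Chaining with Bernstein's inequality [16] bounds the expected uniform deviation of its empirical mean by $C(\sqrt{n/K}+n/K)$. Since $Q_K(0)=Q(0)$, the first estimate follows.

Chevet's inequality [17, Section 8.7] gives, for $p\ge2$,
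$$\mathbb E\sup_{\|v\|\le1}\Big(\sum_k|\langle t_k,v\rangle|^p\Big)^{1/p}\le\sqrt n+C_pK^{1/p}.\tag{6}$$
The cases $p=2,3$ give the upper bounds on the second and third derivatives.

For suitable constants and every unit $v$, the event $\{|\mathcal T_kx|\le C,\ |\mathcal T_kv|\ge c\}$ has probability at least $1/2$. As subsets of $\mathbb R^n$, these events form a class of VC dimension $O(n)$. Their empirical frequencies thus have expected uniform deviation $O(\sqrt{n/K})$ [17, Section 8.3]. For large $C_0$ they all exceed $1/4$ with the required probability, which gives the lower Hessian bound. Markov's inequality converts the expectation bounds into probability bounds. □

## 5 Fundamental Properties of Barriers and of the Recourse Function

We first assemble a barrier from approximations at all scales.

**Lemma 5.1** *Let $f$ be a convex function on a Hilbert space and let $A\ge1$. Suppose that for each integer $j\ge0$ there is a $C^3$ function $f_j$ such that, on $\|x\|\le B+1$,*
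$$|f-f_j|\le2^{-j},\qquad c_*I\preceq\mathcal D^2f_j\preceq C_*I,\qquad \|\mathcal D^3f_j\|\le A2^{j/2}.$$
*Then $\nu(f,B)\le CA^2$, where $C$ depends only on $c_*,C_*,B$. The bound is attained by a multiple of*
$$F(x,\tau)=-\ln(B^2-\|x\|^2)-\ln(\tau-f_0(x)+2)+\sum_{j\ge0}\big(3-2^j(\tau-f_j(x))\big)_+^4,\tag{7}$$
*whose Hessian is boundedly invertible at every point.*

*Proof* Apply (1) to $f_i-f_j$, $i\ge j$, with $s=2^{-j/2}$. It follows that $f$ is differentiable and $\|\mathcal Df-\mathcal Df_j\|\le C2^{-j/2}$ on $\|x\|<B$. Fix a point with $d:=\tau-f(x)>0$ and a direction $(v,s)$. All derivatives below are taken in this direction. Put
$$\mathcal N^2:=\frac{(s-\mathcal Df(x)v)^2}{d^2}+\frac{\|v\|^2}d+\|v\|^2 .$$

Let $u_j:=3-2^j(\tau-f_j)$ and $d_j:=2^jd$, so that $2-d_j\le u_j\le4-d_j$. Only indices with $d_j<4$ contribute to (7). The sum is therefore locally finite, and $F$ is $C^3$. Each summand is convex. Since $u_j\ge1$ whenever $d_j\le1$, the function $F$ diverges at the boundary.

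For a contributing index,
$$|\mathcal Du_j|\le Cd_j^{1/2}\mathcal N,\qquad 0\le\mathcal D^2u_j\le Cd_j\mathcal N^2,\qquad|\mathcal D^3u_j|\le Ad_j^{3/2}\mathcal N^3.$$
The first and third derivatives of $(u_j)_+^4$ are thus at most $Cd_j^{1/2}\mathcal N$ and $CAd_j^{3/2}\mathcal N^3$. Summing geometric series gives $C\mathcal N$ and $CA\mathcal N^3$. The second logarithm in (7) obeys the same bounds, because its argument lies in $[d+1,d+3]$.

We claim that $\mathcal D^2F\ge c\mathcal N^2$. The first logarithm contributes at least $2\|v\|^2/B^2$. If $d\le1$, choose $j$ with $1/2<d_j\le1$. Its summand contributes at least
$$12(\mathcal Du_j)^2+4c_*2^j\|v\|^2.$$
This controls the first two terms of $\mathcal N^2$, since $|s-\mathcal Df\,v|/d\le2|\mathcal Du_j|+C2^{j/2}\|v\|$. If $d>1$, the second logarithm contributes at least
$$\frac{(s-\mathcal Df_0v)^2}{16d^2}+\frac{c_*\|v\|^2}{4d},$$
which controls the same terms. The claim follows.

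The first logarithm is itself a $1$-barrier. Hence $|\mathcal DF|\le C(\mathcal D^2F)^{1/2}$ and $|\mathcal D^3F|\le CA(\mathcal D^2F)^{3/2}$. Multiplying $F$ by $C^2A^2$ completes the proof. □

In the converse direction, we use Moreau envelopes [18] to control the Hessian of an arbitrary barrier.

**Lemma 5.2** *Let $f,g$ be convex functions on $\mathbb R^N$, with $g\in C^3$ and $\|\mathcal D^3g\|\le M$. On $\|y\|\le2r$, suppose that $f$ and $g$ are $\Lambda$-Lipschitz and that $f-g$ is $\ell$-Lipschitz. Put $\nu:=\nu(f,2r)+2$. For all $\delta>0$ and $0<\varepsilon<r/\Lambda$, there is $\Psi\in C^3(\mathbb R^N)$ with*
$$\sup_{\|x\|\le r}|\Psi-(f-g)|\le\delta+\varepsilon\Lambda\ell,\qquad\|\mathcal D^2\Psi\|\le\frac2\varepsilon,\qquad\|\mathcal D^3\Psi\|\le8\varepsilon^{-3/2}\sqrt{\nu/\delta}+M.$$

*Proof* Cut the epigraph off at a height above $\max_{\|y\|\le2r}f$. The resulting bounded domain $D$ has a $\nu$-barrier $F$. Define
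$$P_x(y,\tau):=\tau+\frac{\|x-y\|^2}{2\varepsilon},\qquad f_\varepsilon(x):=\inf_DP_x,\qquad\Phi_\lambda(x):=\min_D(\lambda P_x+F).$$
The minimizer in the last expression is a $C^2$ function of $(x,\lambda)$, so $\Phi_\lambda$ is $C^3$. By stationarity, its second and third derivatives in $x$ equal those of $\lambda P+F$ along the tangent to the graph of the minimizer. Thus $\Phi_\lambda$ is convex and self-concordant. Also $\Phi_\lambda-\lambda\|x\|^2/(2\varepsilon)$ is an infimum of affine functions, hence concave. Consequently
$$0\preceq\mathcal D^2\Phi_\lambda\preceq(\lambda/\varepsilon)I,\qquad\|\mathcal D^3\Phi_\lambda\|\le2(\lambda/\varepsilon)^{3/2}.$$

The derivative $\partial_\lambda\Phi_\lambda(x)$ is the value of $P_x$ at the minimizer. Stationarity, convexity of $P_x$, and $\mathcal DF(y)(y'-y)\le\nu$ give
$$0\le\partial_\lambda\Phi_\lambda-f_\varepsilon\le\nu/\lambda.$$
With $\lambda=\nu/\delta$, the function $\Psi_0:=(\Phi_{2\lambda}-\Phi_\lambda)/\lambda$ is therefore within $\delta$ of $f_\varepsilon$. Its Hessian lies between $-I/\varepsilon$ and $2I/\varepsilon$, and its third derivative is at most $8\varepsilon^{-3/2}\lambda^{1/2}$.

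Let $g_\varepsilon(x):=\min_y\{g(y)+\|x-y\|^2/(2\varepsilon)\}$. Its Hessian lies between $0$ and $I/\varepsilon$. Its third derivative in direction $v$ is that of $g$, at the minimizer, in direction $(I+\varepsilon\mathcal D^2g)^{-1}v$. Hence $\|\mathcal D^3g_\varepsilon\|\le M$.

For $\|x\|\le r$, the minimizing points for both envelopes lie within $\varepsilon\Lambda$ of $x$. Substituting each into the other minimization gives $|f_\varepsilon-g_\varepsilon-(f-g)|\le\varepsilon\Lambda\ell$. Take $\Psi:=\Psi_0-g_\varepsilon$. □

It remains to find features of the recourse function that smooth functions cannot reproduce. Write
$$\Delta_u\psi(w):=\psi(w+2u)-4\psi(w+u)+6\psi(w)-4\psi(w-u)+\psi(w-2u).$$

**Lemma 5.3** *Let Assumptions 3.1 and 3.2 hold, with $\Theta_n<\infty$. There is $B_0$, depending only on $Z$ and $\rho$, with the following property. If $R\ge1$ and $q(R)\ge\theta(R)/(2R^2)$, then $J(w):=\mathbb E\,\Delta_{\xi/R}\psi(w)$ is $Cq(R)$-Lipschitz, and $J(w)\le-cq(R)$ for some $|w|\le B_0-1$.*

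*Proof* Write $q=q(R)$, $\zeta=\xi/R$ and $\beta(u)=\min\{|u|^3,|u|\}$. Both $\Delta_u\psi$ and $\Delta_u\nabla\psi$ are bounded by $C\beta(u)$. By (4) and the monotonicity properties of $\theta$, for $T\ge1$,
$$\mathbb E\beta(\zeta)\le22q,\qquad\mathbb E\,\beta(\zeta)1_{|\zeta|\notin[1/T,T]}\le22qT^{-1/3},\qquad\mathbb P(|\zeta|>1/T)\le2qT^{8/3}.\tag{8}$$
The first estimate gives the Lipschitz bound.

For each edge $E$ of $Z$, let $b_E$ be half the difference of its endpoints and let $a_E$ expose it. When $m=1$, take $E=Z$ and $a_E=0$. As $L\to\infty$, the function $\sigma(La_E+u)-L\sigma(a_E)$ tends to $|b_E^{\mathsf T}u|$ plus a linear function. Let $h'$ be an independent copy of $h$, and define
$$H_L(u):=-\sum_E\mathbb E\big[\Delta_u\psi(La_E+h')1_{|h'|\le L}\big].$$
These functions are uniformly Lipschitz and bounded by $C\beta(u)$. By dominated convergence they converge pointwise, hence locally uniformly. The identity $|t|=\frac2\pi\int_0^\infty(1-\cos st)s^{-2}ds$ identifies the limit as
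$$H(u)=\frac8\pi\sum_E\int_0^\infty\big(1-\cos(s\,b_E^{\mathsf T}u)\big)^2\,\big|\mathbb Ee^{is\,b_E^{\mathsf T}h}\big|^2\,\frac{ds}{s^2}.$$

The vectors $b_E$ span $\mathbb R^m$, so $H(u)>0$ for $u\ne0$. Comparing with $h=h'=0$ gives $H(u)\ge4\sum_E|b_E^{\mathsf T}u|-C$. Therefore $c_0:=\inf_{|u|\ge1}H(u)>0$, and $\mathbb EH(\zeta)\ge c_0q$. By (8),
$$|\mathbb EH_L(\zeta)-\mathbb EH(\zeta)|\le CqT^{-1/3}+2qT^{8/3}\sup_{|u|\le T}|H_L-H|.$$
Choose $T$ and then $L$, depending only on $Z$ and $\rho$, so that this is at most $c_0q/2$. Since
$$\mathbb EH_L(\zeta)=-\sum_E\mathbb E\big[J(La_E+h')1_{|h'|\le L}\big],$$
a suitable $w$ exists with $|w|\le L(1+\max_E|a_E|)$. □

For the sampled model, put $N=\lfloor n/2\rfloor$ and $\Gamma=\sqrt{N/K}$. Write the first $2N$ coordinates of $t_k$ as $(a_k,b_k)\in\mathbb R^N\times\mathbb R^N$. Independently of the sample, draw $z\sim N(0,I_N/N)$ and standard normal variables $u_k'$, all independent. With $\hat a_k=a_k/\|a_k\|$, $u_k=\sqrt N\langle\hat a_k,z\rangle$ and $\chi(u)=u^2-1$, define
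$$X=\Big(z,\ \frac1{\sqrt{NK}}\sum_k\chi(u_k)b_k\Big),\qquad Y=\Big(z,\ \frac1{\sqrt{NK}}\sum_k\chi(u_k')b_k\Big).$$
Let $\mathbb E_*$ denote expectation given the sample.

**Lemma 5.4** *In model (3), let $K\ge N\ge1$.*

*(i) There is a function $\mathcal E\ge0$ of the sample, with $\mathbb E\mathcal E\le C\sqrt K/N$, such that every compactly supported $\Psi\in C^3(\mathbb R^{2N})$ satisfies*
$$|\mathbb E_*\Psi(X)-\mathbb E_*\Psi(Y)|\le\mathcal E\,\big(\sup\|\mathcal D^2\Psi\|+\sup\|\mathcal D^3\Psi\|\big).$$

*(ii) There are constants $w\in[-1,1]$, $\kappa\ne0$ and $C_0$ with the following property. Put $e(y):=(Q_K-Q)(w,y,0)$. As $N\to\infty$, uniformly in $K\ge C_0N$, with probability tending to one,*
$$\|X\|,\|Y\|\le2,\qquad|e(X)-\kappa\Gamma|\le|\kappa|\Gamma/8,\qquad|e(Y)|\le|\kappa|\Gamma/8.$$

*Proof* (i) Replace $\chi(u_k')$ by $\chi(u_k)$ in order of increasing $k$. At step $k$, condition on the sample, on the other $u_l'$, and on the component of $z$ orthogonal to $a_k$. Then $u=u_k$ is standard normal.

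The hybrid vector without its $k$th summand is a quadratic curve $W(u)$. With $c_l=\langle\hat a_l,\hat a_k\rangle$,
$$\dot W=\Big(\frac{\hat a_k}{\sqrt N},\ \frac2{\sqrt{NK}}\sum_{l<k}u_lc_lb_l\Big),\qquad\ddot W=\Big(0,\ \frac2{\sqrt{NK}}\sum_{l<k}c_l^2b_l\Big).$$
Put $v=(0,b_k)/\sqrt{NK}$. Expand $\Psi(W+\chi(u)v)-\Psi(W+\chi(u_k')v)$ to second order in $v$. Gaussian integration by parts gives the expectations of the first- and second-order terms:
$$\mathbb E\,\chi(u)\,\mathcal D\Psi(W)v=\mathbb E\big[\mathcal D^3\Psi(W)(\dot W,\dot W,v)+\mathcal D^2\Psi(W)(\ddot W,v)\big],$$
$$\tfrac12\mathbb E\,(\chi(u)^2-2)\,\mathcal D^2\Psi(W)(v,v)=\tfrac12\mathbb E\,(u^3+u)\,\mathcal D^3\Psi(W)(\dot W,v,v).$$
The expected remainder is at most $C\|v\|^3\sup\|\mathcal D^3\Psi\|$. We may therefore take
$$\mathcal E=C\sum_k\mathbb E_*\big[\|\dot W\|^2\|v\|+\|\ddot W\|\|v\|+\|v\|^3\big],$$
which does not depend on $\Psi$.

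Now average over the sample. Since $\mathbb Ec_l^2=1/N$ and $\mathbb Ec_l^4\le3/N^2$, we have $\mathbb E\|\dot W\|^2\le5/N$ and $\mathbb E\|\ddot W\|^2\le12/N^2$. The vector $v$ is independent of both, and $\mathbb E\|v\|^j\le CK^{-j/2}$ for $j\le3$. This proves (i).

(ii) We use Gaussian conditioning, as in [19]. Let $\boldsymbol\chi\in\mathbb R^K$ have entries $\chi(u_k)$, or $\chi(u_k')$, and put $\hat{\boldsymbol\chi}=\boldsymbol\chi/\|\boldsymbol\chi\|$. This vector is independent of the matrix $\mathbf B$ with rows $b_k$.

Given $z$ with $\|z\|\le2$, the pairs $(\langle a_k,z\rangle,\boldsymbol\chi_k)$ are independent and identically distributed, with uniformly bounded moments. As $\|z\|\to1$ and $N\to\infty$, their law tends to that of $(u,\chi(u))$, or $(u,\chi(u'))$, for independent standard normal $u,u'$. In particular $\|\boldsymbol\chi\|^2/K\to2$ in probability.

The vector $\mathbf y=\mathbf B^{\mathsf T}\hat{\boldsymbol\chi}$ is standard normal in $\mathbb R^N$. The second block of $X$, or $Y$, is $v=\|\boldsymbol\chi\|\mathbf y/\sqrt{NK}$. Hence $\|v\|^2\to2$ and $\|X\|^2,\|Y\|^2\to3$ in probability. Decomposing $\mathbf B$ along $\hat{\boldsymbol\chi}$ gives, on an enlarged probability space,
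$$\mathbf Bv=\|v\|G+\lambda\boldsymbol\chi,\qquad\lambda=\frac{\|\mathbf y\|^2-\|\mathbf y\|\langle\hat{\boldsymbol\chi},G\rangle}{\sqrt{NK}}=\Gamma(1+o_P(1)).$$
Here $G\sim N(0,I_K)$ is independent of $z$, the $a_k$, $\boldsymbol\chi$ and $\mathbf y$. With $S_k(s)=w+\langle a_k,z\rangle+sG_k$, Taylor's formula gives
$$Q_K(w,z,v,0)=\frac1K\sum_k\psi(S_k(\|v\|))+\frac\lambda K\sum_k\psi'(S_k(\|v\|))\boldsymbol\chi_k+O\Big(\frac{\lambda^2\|\boldsymbol\chi\|^2}K\Big).$$

For fixed $s$ and $z$, each of the two averages, and its derivative in $s$, has variance $O(1/K)$. Integrating in $s$ shows that both deviate from their conditional means by $O_P(K^{-1/2})$, uniformly for $s\in[0,2]$. The first average is thus $Q(w,z,v,0)+o_P(\Gamma)$. The second tends to zero for $Y$. For $X$ it tends to
$$\kappa:=\mathbb E\,\psi'(w+u+\sqrt2G_1)\chi(u)=\mathbb E\,\psi'''(w+\sqrt3G_1).$$
As a function of $w$, this is the derivative of a positive, integrable, real-analytic function. It is therefore nonzero at some $w\in[-1,1]$. The Taylor remainder is at most $C\Gamma^2$ with probability tending to one, so a large $C_0$ gives (ii). □

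## 6 Optimal Barrier Parameters and Complexity

**Theorem 6.1** *Consider complete fixed recourse under Assumptions 3.1 and 3.2. For every $B>0$ we have $\nu(Q,B)\le C\Theta_n$. For $B\ge B_0$ and all $1\le n\le\infty$,*
$$\nu(Q,B)\asymp1+\sup_{R\ge1}\min\{n,R^2\}R^6\,\mathbb P(|\xi|>R)^3.$$
*In particular, for $n=\infty$ and $B\ge B_0$, a barrier exists if and only if $\mathbb P(|\xi|>R)=O(R^{-8/3})$.*

*Proof* The upper bound follows from Lemmas 4.2 and 5.1.

For the lower bound, the case $n=\infty$ follows by restriction, since $\Theta_n\uparrow\Theta_\infty$. Let $n<\infty$. Because $\nu(Q,B)\ge1$, we may assume that $\Theta_n$ exceeds a large constant. Choose $R\ge1$ such that $q:=q(R)$ satisfies
$$\min\{n,R^2\}R^6q^3\ge\Theta_n/8.$$
Then Lemma 5.3 applies and supplies $w$. Moreover, $\min\{n,R^2\}\ge c\Theta_n$ by Chebyshev's inequality, and $R^3q\ge\frac12\Theta_n^{1/3}$.

*Step 1: a gap.* For a small constant $\eta_0\le1/16$, put
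$$N=\lfloor\eta_0\min\{n,R^2\}\rfloor,\qquad r=2\sqrt N/R\le1/2,\qquad f(y)=Q(w,y,0)\quad(y\in\mathbb R^N).$$
Let $X$ have independent coordinates $\pm1/R$, each with probability $1/2$. Let $Y$ have independent coordinates equal to $\pm2/R$ with probability $1/8$ each, and to zero otherwise. Both vectors lie in the ball of radius $r$, and their first two moments agree. Replacing one coordinate at a time gives the identity
$$\mathbb Ef(Y)-\mathbb Ef(X)=\frac18\sum_{i=1}^N\mathbb EJ(w+U_i),$$
where $U_i$ is the contribution of the other columns. Since $\mathbb E|U_i|^2\le\eta_0\mathbb E|\xi|^2$, Lemma 5.3 gives, for small $\eta_0$,
$$\mathbb Ef(X)-\mathbb Ef(Y)\ge c_1Nq.\tag{9}$$

*Step 2: a comparison function.* For $\eta\in(0,1)$, let $g(y)=Q^{\eta R}(w,y,0)$. By (5), its third derivative is at most $M=C(1+\eta^{1/3}R^3q)$. Fix $\eta$ small, and take $\Theta_n$ large, so that $2M\le c_1R^3q/2$.

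Both $f$ and $g$ have Hessians bounded by $C$ and vanishing gradients at zero. They are thus $\Lambda$-Lipschitz on $\|y\|\le2r$ with $\Lambda=Cr$.

Write $\xi'=\xi^{\eta R}$ and $\xi''=\xi-\xi'$. At every outcome, one of these two vectors equals $\pm\bar\xi_{\eta R}$. Hence (4) gives
$$\mathbb E|\xi''|+\mathbb E|\xi'||\xi''|\le C\,\mathbb E|\xi|1_{|\xi|>\eta R}\le CRq.$$
For $\|y\|,\|v\|\le1$, independence of the columns then gives
$$|\mathcal D(f-g)(y)v|\le C\sum_i|v_i|\,\mathbb E|\xi_i''|+C\sum_i|y_i|\,\mathbb E\Big[|\xi_i''|\,\Big|\sum_jv_j\xi_j'\Big|\Big]\le C\sqrt NRq=:\ell.$$
In particular $\Lambda\ell\le CNq$.

*Step 3: the parameter.* Apply Lemma 5.2 with $\delta=c_1Nq/8$ and a constant $\varepsilon$ small enough that $\varepsilon\Lambda\ell\le\delta$. Then $\Psi+g$ is within $2\delta$ of $f$ on $\|y\|\le r$. By (9), its expectations at $X$ and $Y$ differ by at least $c_1Nq/2$.

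Since the first two moments match, coordinatewise replacement and Taylor's formula bound the same difference by $\frac12NR^{-3}\sup\|\mathcal D^3(\Psi+g)\|$. Therefore
$$c_1R^3q\le8\varepsilon^{-3/2}\sqrt{\nu/\delta}+2M,\qquad\text{where }\nu\le\nu(Q,B)+3.$$
It follows that $\nu\ge c\,\delta R^6q^2\ge cNR^6q^3\ge c\Theta_n$. □

**Theorem 6.2** *Consider the sampled Gaussian model (3) under Assumption 3.1. Fix $B\ge9$ and $\alpha\in(0,1)$. For all $n,K\ge1$, with probability at least $1-\alpha$,*
$$\nu(Q_K,B)\asymp1+\min\{K,\ n^{7/2}K^{-5/2}\}.$$

*Proof* We use a bounded number of events, each with failure probability a small fraction of $\alpha$. First let $K\ge C_0n$, with $C_0$ large enough for Lemmas 4.3 and 5.4.

*Upper bound.* The Gaussian function $Q$ has a bounded third derivative, and Lemma 4.1 bounds its Hessian above and below on balls. In Lemma 5.1 take $f_j=Q$ when $2^{-j}\ge C\sqrt{n/K}$, and $f_j=Q_K$ otherwise. By Lemma 4.3, we may choose
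$$A^2\le C\big(1+\sqrt{n/K}\cdot n^3/K^2\big)=C(1+n^{7/2}K^{-5/2}).$$

*Lower bound.* We may assume that $n^{7/2}K^{-5/2}$ is large, so that $N$ and $N^{3/2}/K$ are large. Apply Lemma 5.2 on $\mathbb R^{2N}$ to $f=Q_K(w,\cdot,0)$ and $g=Q(w,\cdot,0)$, with $r=4$. Here $\Lambda,M\le C$ and $\ell\le C\Gamma$. With $\delta=|\kappa|\Gamma/16$ and a small constant $\varepsilon$, we obtain $\Psi$ within $|\kappa|\Gamma/8$ of $e$ on $\|y\|\le4$.

Multiply $\Psi$ by a fixed smooth function of $\|y\|^2$ that equals one for $\|y\|\le2$ and vanishes for $\|y\|\ge3$. By (1), the product $\tilde\Psi$ satisfies
$$|\tilde\Psi|\le C\Gamma,\qquad\|\mathcal D^2\tilde\Psi\|+\|\mathcal D^3\tilde\Psi\|\le C\big(1+\sqrt{\nu/\Gamma}\big),\qquad\nu\le\nu(Q_K,B)+3.$$
On the event of Lemma 5.4(ii), $|\tilde\Psi(X)-\tilde\Psi(Y)-\kappa\Gamma|\le|\kappa|\Gamma/2$.

By Markov's inequality, outside a set of samples of small probability, this event has conditional probability close to one and $\mathcal E\le C\sqrt K/N$. For those samples, Lemma 5.4(i) gives
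$$\frac{|\kappa|\Gamma}4\le\frac{C\sqrt K}N\big(1+\sqrt{\nu/\Gamma}\big).$$
Hence $\nu\ge c\,\Gamma N^3/K^2\ge cn^{7/2}K^{-5/2}$.

Now let $K<C_0n$, where the claimed order is $K$. The epigraph of $Q_K$ is an affine preimage of a convex set in $\mathbb R^{K+1}$ that contains no line. So $\nu(Q_K,B)\le K+2$ by [3]. If $K\ge C_0$, restrict to the first $\lfloor K/C_0\rfloor$ random columns. The case already proved then gives $\nu(Q_K,B)\ge cK$. For $K<C_0$, the bound $\nu\ge1$ suffices. □

We next record the resulting iteration bound.

**Corollary 6.1** *Let Assumptions 3.1 and 3.2 hold, with $\Theta_n<\infty$. Suppose that (2), with the added constraint $\|x\|\le B$, is strictly feasible. From a point close to the central path at $\mu^0$, the short-step method reduces $\mu$ to $\epsilon$ in*
$$O\big(\sqrt{m_1+\Theta_n}\,\ln(\mu^0/\epsilon)\big)$$
*Newton steps. If $\mathbb P(|\xi|>R)=O(R^{-8/3})$, this bound is uniform in $n\le\infty$, for discrete and continuous laws of $\xi$ alike.*

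*Proof* Add to the scaled barrier (7) the logarithms of the $m_1$ slacks and of an upper bound on $\tau$. Restrict the sum to $\mathcal G\times\mathbb R$ and apply the Hilbert-space short-step analysis of [2] to the objective $\langle\mathbf c,x\rangle+\tau$. □

The last result shows that independence matters for the exponent $8/3$.

**Corollary 6.2** *Let $m=1$, $B\ge9$, and let Assumption 3.1 hold. Consider linear maps $\mathcal T:\mathcal H_\infty\to L^p$ with*
$$c\|x\|\le\|\mathcal Tx\|_{L^2}\le\|\mathcal Tx\|_{L^p}\le C\|x\|.$$
*If $p>3$, then $\nu(Q,B)<\infty$ for every such map. For each $2<p<14/5$, there is such a map with $\nu(Q,B)=\infty$.*

*Proof* For $p>3$, Hölder's inequality shows that $Q$ is $C^3$ with bounded third derivative and that $\mathbb E|\mathcal Tv|\ge c\|v\|$. Lemma 4.1(ii) and Lemma 5.1, with $f_j=Q$, give the first claim.

For $2<p<14/5$ and all large $j$, put $n_j=4^j$ and $K_j=\lceil n_j^{p/2}\rceil$. With positive probability, a Gaussian sample of this size has all of the following properties:

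- It satisfies Theorem 6.2.
- Its covariance lies between $I/2$ and $2I$, and its mean has norm $O(\sqrt{n_j/K_j})$.
- By (6), $K_j^{-1}\sum_k|\langle t_k,v\rangle|^p\le C\|v\|^p$ for all $v$.

Fix such samples. Draw $t^{(j)}$ uniformly from the $j$th sample, independently for each $j$. Split $\ell_2$ into blocks of dimensions $n_j$, and set $\mathcal Tx=x_0+\sum_j\langle t^{(j)},x^{(j)}\rangle$. The means are square summable, so the covariance bounds and Rosenthal's inequality give the required norm estimates. Restriction to block $j$ gives $\nu(Q,B)\ge c\,n_j^{7/2-5p/4}\to\infty$. □

Table 1 compares the new parameters with the earlier upper bounds.

**Table 1** Barrier parameters for the recourse part of the problem. The last four rows assume Assumption 3.1 and a sufficiently large ball.

| Model | Parameter | Type of bound |
|---|---|---|
| $K$ scenarios, any Hilbert space [6] | $O(Km_2)$ | upper |
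| Any distribution, $n<\infty$ [3] | $O(n+m)$ | upper |
| Independent columns, tail $O(R^{-8/3})$, $n\le\infty$ | $\asymp1$ | optimal |
| Independent columns, tail $\asymp R^{-p}$, $2<p<8/3$ | $\asymp n^{4-3p/2}$ | optimal |
| $m=1$, $K\le n$ Gaussian rows | $\asymp K$ | optimal, with probability $\ge1-\alpha$ |
| $m=1$, $K\ge n$ Gaussian rows | $\asymp1+n^{7/2}K^{-5/2}$ | optimal, with probability $\ge1-\alpha$ |

## 7 Concluding Remarks

Under Assumptions 3.1 and 3.2, the existence of a barrier over a large ball in infinite dimension is decided by the tail of a single column. When that tail is $O(R^{-8/3})$, formula (7) gives a barrier explicitly in terms of truncated problems. In the sampled Gaussian model, the optimal parameter is of largest order when the numbers of scenarios and variables are comparable.

These are statements about barriers. The iteration bound does not include the cost of evaluating the expectations in (7), and the lower bounds do not restrict other algorithms. Indeed, under Assumptions 3.1 and 3.2, $Q$ is strongly convex on balls and has a Lipschitz gradient even when its epigraph has no barrier.

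For dependent columns, Corollary 6.2 places the critical moment exponent between $14/5$ and $3$. We have not determined its value.
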